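# Distributed Learning with the Hinge Loss: Exact Rates for a Sobolev Kernel and a Lower Bound on the Number of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average of $m$ support vector machines trained on disjoint subsamples of size $n=N/m$. The theory of Lian and Guo (2026) for such averages leaves out the hinge loss, and we show that its conclusions cannot be extended to this loss in general. We use the first-order Sobolev kernel on the circle, a design density bounded above and below, a class probability of Hölder smoothness $\beta\in(1,2]$, and margin exponent one. For all $m$ and all $n$ above a constant, the worst-case excess classification error at the best deterministic regularization parameter has exact order
$$\min\{N^{-2/3},m^{-1}\}+(m/N)^{2\beta}.$$
The lower bound is attained by one explicit distribution, whose design density has a large but fixed jump. Consequently the central estimator is polynomially suboptimal, and the minimax rate is reached if and only if $m\asymp N^{2\beta/(2\beta+1)}$. Whenever it is reached in this example, the excess hinge risk does not tend to zero.

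**Keywords:** Divide-and-conquer; Hinge loss; Minimax rate; Obstacle problem; Support vector machine.

## 1. Introduction

One way to apply a kernel method to a large sample is to fit it on $m$ disjoint subsamples and average the fits. For least squares, the average keeps the rate of the central estimator, which uses all $N$ observations, as long as $m$ stays below a power of $N$ (Zhang et al., 2015; Lin et al., 2017). Upper limits on $m$ are known to be necessary for smoothing splines (Shang and Cheng, 2017; Liu et al., 2018) and for quantile regression (Volgushev et al., 2019).

Lian and Guo (2026) extended the positive results to convex losses whose population risk is locally quadratic. They obtain one rate for all these losses and conjecture that it is minimax more widely. They also recommend $m=1$ whenever the computation is affordable. They single out the hinge loss of the support vector machine (SVM) as a case that their analysis does not reach.

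In this work we determine what happens for the hinge loss with the first-order Sobolev kernel, which satisfies their capacity and sup-norm conditions. For a class probability with a Lipschitz derivative, under the design and margin conditions of Section 2, the best worst-case excess classification error has the following order.

| Number of machines | Excess classification error |
|---|---|
| $1\le m\le N^{2/3}$ | $N^{-2/3}$ |
| $N^{2/3}\le m\le N^{4/5}$ | $1/m$ |
| $N^{4/5}\le m\le cN$ | $(m/N)^4$ |

The minimax rate is $N^{-4/5}$. Optimality therefore imposes a *lower* limit on the number of machines, of the same order as the upper limit.

Most rates for the central SVM are obtained by bounding its excess hinge risk and applying the comparison inequality of Zhang (2004). See Steinwart and Scovel (2007), Blanchard et al. (2008) and, for spatial partitions, Blaschzyk and Steinwart (2022). We claim no novelty for the upper rate $N^{-2/3}$ when $m=1$. Cabannes and Vigogna (2023) and Cui et al. (2023) study the classification error more directly, for exponential rates and for Gaussian features respectively. These works do not treat averages. In our setting the route through the hinge risk cannot show any benefit from additional machines, because the average has the same expected hinge risk as one local fit.

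Gains from splitting are known for cube-root estimators (Shi et al., 2018; Banerjee et al., 2019). For isotonic regression, the latter authors show that the pointwise gain comes at the cost of a worse maximal risk. Here the gain is uniform over the class and reaches the minimax rate. Averaging interpolants of small subsamples is the idea behind bagged nearest neighbours (Hall and Samworth, 2005; Biau et al., 2010), and our bound for very small regularization is a simple variant of it. The contrast between design-dependent and design-free bias is familiar from local polynomial smoothing (Fan, 1992).

To our knowledge, the following contributions are new.

- We prove a lower bound on the classification error of the averaged SVM for every number of machines and every deterministic regularization parameter, with a matching upper bound at the best parameter.
- We obtain two-sided bounds, free of logarithms, on the weights through which the mean of an SVM depends on the class probability. They take the place of a quadratic approximation of the risk.

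The proofs borrow the comparison principle for obstacle problems (Kinderlehrer and Stampacchia, 1980), the derivative formula of Russo (1981), and the correlation inequality of Harris (1960).

Section 2 gives the setting and the example, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation.** The letters $c,C$ denote positive constants that may change between lines. They may depend on the class parameters $\beta,b$ unless called absolute, and never depend on $n,m,\lambda$. We write $a\asymp a'$ when $ca'\le a\le Ca'$. We put $a_\pm=\max\{\pm a,0\}$ and $\operatorname{sgn}0=1$.

## 2. One-shot distributed learning with the hinge loss

Let $\mathcal X=\mathbb R/\mathbb Z$, with circular distance $|x-t|$. Let $\mathcal H$ be the Sobolev space with norm $\|f\|_{\mathcal H}^2=\int(f^2+f'^2)$. Its reproducing kernel is
$$K(x,t)=\frac{\cosh(|x-t|-1/2)}{2\sinh(1/2)}\in[1/2,2].$$
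The observations $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i\le N$, are i.i.d. The marginal law $\rho$ of $x_i$ has density $p$, and $\mu(x)=E[y\mid x]$. The indices are split, independently of the data, into sets $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. For a deterministic $\lambda>0$, define
$$\hat f_j=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i\in\mathcal S_j}(1-y_if(x_i))_++\lambda\|f\|_{\mathcal H}^2,\qquad \bar f=\frac1m\sum_{j=1}^m\hat f_j .$$
We write $\hat f$ for one local fit, based on observations $1,\dots,n$. The excess classification error is
$$\mathcal E(f)=\int|\mu|\,1\{\operatorname{sgn}f\ne\operatorname{sgn}\mu\}\,d\rho .$$

For $\beta\in(1,2]$ and $b\in(0,1)$, let $\mathcal P(\beta,b)$ be the class of distributions satisfying the following conditions.

**(C1)** (Design) $b\le p\le 1/b$.

**(C2)** (Smoothness) $|\mu|\le1/2$, $|\mu'|\le1/b$, and $|\mu'(x)-\mu'(t)|\le|x-t|^{\beta-1}/b$.

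**(C3)** (Margin) For every $a>0$, the set $\{|\mu|\le a\}$ has Lebesgue measure at most $a/b$.

These are standard conditions for plug-in classification (Audibert and Tsybakov, 2007). Under (C1), the kernel satisfies (A4) and (A5) of Lian and Guo (2026) with $\alpha=2$ and $s=1/2$. Like them, we require no smoothness of $p$. Condition (C2) is a Hölder counterpart of their source condition, with $\beta=1+2r$. Their rate $N^{-(1+2r)/(1+2r+s)}$ then becomes $N^{-2\beta/(2\beta+1)}$. Appendix B shows that no classifier has a faster worst-case rate on $\mathcal P(\beta,b)$ when $b$ is small.

Our example $P_*$ is given by
$$\mu(x)=\tfrac14\sin2\pi x-\tfrac18|\sin2\pi x|^\beta,\qquad p(x)=\begin{cases}4-3b,&0\le x\le1/4,\\ b,&\text{otherwise.}\end{cases}\tag{1}$$
Here $\mu$ has the sign of $\sin2\pi x$, and $\frac18|\sin2\pi x|\le|\mu(x)|\le\frac38|\sin2\pi x|$. Hence $P_*\in\mathcal P(\beta,b)$ once $b$ is below an absolute constant. The density jumps at the decision boundary $x=0$ and is constant near the other decision boundary $x=1/2$.

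For a finite signed measure $\nu$, let $K\nu=\int K(\cdot,t)\,d\nu(t)$, and let
$$F_\nu=\arg\min\Big\{\tfrac12\|f\|_{\mathcal H}^2-\int f\,d\nu:\ f\in\mathcal H,\ |f|\le1\Big\}.$$
Equivalently, $F_\nu$ is the projection in $\mathcal H$ of $K\nu$ onto the convex set $\{|f|\le1\}$. Let $\mathcal A(f)$ denote the hinge risk of $f$ minus that of its population minimizer $\operatorname{sgn}\mu$ (Lin, 2002).

**Proposition 1.** *We have $\hat f=F_{\hat\nu}$, where $\hat\nu=(2n\lambda)^{-1}\sum_{i\le n}y_i\delta_{x_i}$. Moreover, $\mathcal A(\bar f)=m^{-1}\sum_j\mathcal A(\hat f_j)$ and $\mathcal A(\hat f)\ge\mathcal E(\hat f)$.*

The hinge risk is affine on the set where all the estimators lie, and under $P_*$ its minimizer is not in $\mathcal H$. So the source and curvature assumptions of Lian and Guo fail for this loss, and our results do not contradict their theorems.

## 3. Main results

Two scales govern a local fit:
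$$h=\max\{n^{-1},(n\lambda^2)^{1/3}\},\qquad \sigma=(nh)^{-1/2}\le1 .$$
When $\lambda\le1/n$, the first acts as a bandwidth and the second as the noise level within one bandwidth. Direct calculation gives
$$\sigma=\min\{1,(n^2\lambda)^{-1/3}\},\qquad \frac h\sigma=\max\{n^{-1},n\lambda\},\qquad \frac{h}{n\lambda}\ge\sigma,\tag{2}$$
with equality in the last relation when $\lambda\ge n^{-2}$.

We begin with five lemmas. Call the arc $[t_0-w,t_0+w]$, with $w<1/2$, *pinning* for $\nu$ if the tent function $\psi(t)=(1-|t-t_0|/w)_+$ satisfies $|\int\psi\,d\nu|>5/w$.

**Lemma 1.** *Let $e=F_\nu-F_{\nu'}$.*

*(i) $F_{-\nu}=-F_\nu$ and $\|e\|_\infty\le\sqrt2\|K\nu-K\nu'\|_{\mathcal H}$. If $\nu\le\nu'$, then $e\le0$.*

*(ii) The function $|e|$ is convex on every open arc on which $\nu=\nu'$.*

*(iii) If $\nu=\nu'$ on a pinning arc, then $e$ has a zero in that arc.*

The next lemma bounds $F_\nu(x)$ from below using only nearby data. Fix $x$ and $0<w\le1/32$, and put
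$$W(u)=\int_0^u\nu((x,x+v])\,dv\quad(u\ge0),\qquad W(u)=\int_u^0\nu((x+v,x])\,dv\quad(u<0),$$
$$T=\min\Big\{\min_{-8w\le u\le w}W(u),\ W(w)-2\Big\}\le0 .$$

**Lemma 2.** *We have $F_\nu(x)\ge T+2/3$. If $\nu=\hat\nu$, $p\le A$ and $nw\ge1$, then $\zeta=\sup_{[-8w,w]}|W-EW|$ satisfies*
$$(E\zeta^{12})^{1/12}\le C\sqrt{Aw^3/(n\lambda^2)}$$
*with an absolute constant $C$.*

Pinning arcs are frequent, so distant observations rarely affect the fit at a given point. For $0<a\le1$, put
$$h_a=\max\{(na)^{-1},(n\lambda^2/a)^{1/3}\}\in[h,h/a].$$

**Lemma 3.** *Assume $|\mu|\le1/2$. If $p\ge a$ on an open arc of length $L$, the probability that this arc contains no pinning arc for $\hat\nu$ is at most $2e^{-cL/h_a}$, with $c$ absolute.*

*Consequently, under (C1) and for $0<u\le1/2$, with probability at least $1-4e^{-cbu/h}$ we have $F_{\nu'}(x)=\hat f(x)$ for every $\nu'$ that agrees with $\hat\nu$ on $(x-u,x+u)$.*

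Now fix $p$ and $x$, and write $M_\mu(x)=E\hat f(x)$. Let $\hat f^{i,\pm}$ be the fit with $y_i$ replaced by $\pm1$. Define a measure on $\mathcal X$ by
$$\kappa_\mu(I)=\tfrac12\sum_{i\le n}E\big[1\{x_i\in I\}\big(\hat f^{i,+}(x)-\hat f^{i,-}(x)\big)\big].$$
Let $\hat f^I$ be the fit after the labels of the points in $I$ are redrawn independently, given the design.

**Lemma 4.** *Assume (C1), and let all regression functions below be bounded in absolute value by $1/2$.*

*(i) The measure $\kappa_\mu$ is nonnegative, $M_\mu(x)=0$ when $\mu\equiv0$, and*
$$M_{\mu_1}(x)-M_{\mu_0}(x)=\int(\mu_1-\mu_0)\,d\bar\kappa,\qquad \bar\kappa=\int_0^1\kappa_{(1-\theta)\mu_0+\theta\mu_1}\,d\theta .$$

*(ii) For every Borel set $I$,*
$$\kappa_\mu(I)\le\tfrac43\sqrt{n\rho(I)\,E\big(\hat f(x)-\hat f^I(x)\big)^2}\le3\sqrt{n\rho(I)} .$$

*(iii) $\kappa_\mu(\mathcal X)\le C/\sigma$ and $\int|t-x|\,d\kappa_\mu(t)\le Ch/\sigma$.*

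*(iv) Let $h\le1/32$, $A\ge1$ and $J=[x-8h,x+h]$. Suppose that $|\mu|\le A\sigma$ and $p\le A$ on $J$, and that $p\ge1/A$ on $[x+h/4,x+h/2]$. Then, for $n\ge n_A$,*
$$\kappa_\mu(J)\ge c_A/\sigma,\qquad \operatorname{Var}\hat f(x)\ge c_A,$$
*where $n_A$ and $c_A>0$ depend only on $A$.*

The last lemma passes from the mean of one fit to the sign of the average.

**Lemma 5.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. in $[-1,1]$ with variance at least $v>0$, and put $c_v=v^{3/2}/11$. If $E\xi_1\le c_v/\sqrt m$, then $P(\sum_j\xi_j<0)\ge c_v^2$.*

We can now state the upper and lower bounds.

**Theorem 1.** *Assume (C1)–(C3). There are $C,n_0$, depending only on $\beta,b$, such that for all $n\ge n_0$ and $m\ge1$,*
$$E\,\mathcal E(\bar f)\le C\begin{cases}\min\{1,\lambda^{2/3}\},&\lambda\ge n^{-1},\\ h^2+(Nh)^{-1},&\lambda\le n^{-1},\\ n^{-2\beta}+m^{-1},&\lambda\le n^{-5}.\end{cases}$$

**Theorem 2.** *There are absolute constants $b_0>0$ and $C_0\ge1$ with the following property. Let $\beta\in(1,2]$ and $b\le b_0$, and let the data follow $P_*$. There are $c>0$ and $n_0$, depending only on $\beta,b$, such that for all $n\ge n_0$ and $m\ge1$,*
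$$E\,\mathcal E(\bar f)\ge c\begin{cases}\min\{1,\lambda^{2/3}\},&\lambda\ge n^{-1},\\ h^2+(Nh)^{-1},&C_0n^{-2}\le\lambda\le n^{-1},\\ n^{-2\beta}+m^{-1},&\lambda\le C_0n^{-2}.\end{cases}$$

**Remark 1.** Informally, when a bandwidth contains many observations, the SVM moves the decision boundary by order $h$ toward the side with lower density. Averaging does not remove this shift. It disappears when the local fits interpolate, because interpolation between neighbouring points nearly reproduces linear functions under any design. An interpolating fit has variance of order one, so many such fits must be averaged.

Optimizing over $\lambda$ gives the main conclusion.

**Corollary 1.** *Let $\beta\in(1,2]$ and let $b$ be sufficiently small. Uniformly in $n\ge n_0$ and $m\ge1$,*
$$\inf_{\lambda>0}\ \sup_{P\in\mathcal P(\beta,b)}E_P\,\mathcal E(\bar f)\ \asymp\ \inf_{\lambda>0}E_{P_*}\mathcal E(\bar f)\ \asymp\ \min\{N^{-2/3},m^{-1}\}+n^{-2\beta}.$$
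*This order is attained by $\lambda=\sqrt m/N$ if $m\le N^{2/3}$, and by any $\lambda\le n^{-5}$ otherwise. Along sequences with $n\ge n_0$ and $N\to\infty$, the minimax rate $N^{-2\beta/(2\beta+1)}$ is attainable if and only if $m\asymp N^{2\beta/(2\beta+1)}$.*

The middle expression allows $\lambda$ to be chosen with full knowledge of $P_*$. For comparison, when $\beta=2$ the condition of Lian and Guo for Lipschitz losses reads $m\lesssim N^{1/15}$. Throughout that range, the best error under the hinge loss exceeds the minimax rate by a factor of order $N^{2/15}$.

**Corollary 2.** *In the setting of Theorem 2, $E\mathcal A(\bar f)\ge cn^{-2/3}$ for every $m$ and $\lambda$. Along any sequence with $n\ge n_0$, $N\to\infty$ and $E\,\mathcal E(\bar f)=o(N^{-2/3})$, we have $\liminf E\mathcal A(\bar f)>0$.*

**Remark 2.** For the losses treated by Lian and Guo, each machine uses the regularization parameter of the central estimator. Here that choice is $\lambda=1/N$. Under $P_*$ and for $m\le\sqrt N$, Theorems 1 and 2 then give an error of order $m^{1/3}N^{-2/3}$. Within this range, the usual tuning preserves the central rate only for bounded $m$.

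## 4. Conclusions

For the first-order Sobolev kernel, we have found the exact order of the best classification error of one-shot averaging as a function of the number of machines. The central estimator, the central tuning parameter and the surrogate risk all fail as guides to the optimal procedure. An extension of the theory of Lian and Guo to the hinge loss must therefore either exclude distributions such as (1) or reach different conclusions.

The proofs use a comparison principle that is not available for Sobolev kernels of higher order or in higher dimension. The lower bound $N^{-2/3}$ uses a jump in the design density, and we make no such claim for classes of uniformly smooth densities. Data-dependent choices of $\lambda$ are not covered.

## Appendix A: Proofs for results in the main paper

**Proof of Proposition 1.** Clipping a function to $[-1,1]$ increases neither its hinge loss nor its norm. Since the minimizer is unique, $|\hat f|\le1$. On $\{|f|\le1\}$ the objective equals $1+2\lambda(\frac12\|f\|_{\mathcal H}^2-\int f\,d\hat\nu)$, so $\hat f=F_{\hat\nu}$. On the same set, $\mathcal A(f)=\int|\mu|(1-f\operatorname{sgn}\mu)\,d\rho$. This is affine in $f$ and at least $\mathcal E(f)$. □

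**Proof of Lemma 1.** Let $f=F_\nu$. If $0\le\psi\in\mathcal H$ is supported in the open set $\{f<1\}$, then $f+\epsilon\psi$ is feasible for small $\epsilon>0$. Hence $\langle f,\psi\rangle_{\mathcal H}\ge\int\psi\,d\nu$. Together with the symmetric statement, this gives, in the sense of distributions,
$$-f''+f\ge\nu\ \text{ on }\{f<1\},\qquad -f''+f\le\nu\ \text{ on }\{f>-1\}.\tag{3}$$
On $\{e>0\}$ we have $F_\nu>-1$ and $F_{\nu'}<1$. Therefore $e''\ge e+\nu'-\nu$ on this set.

(i) Oddness is immediate. The norm bound holds because projections are nonexpansive and $K\le2$. If $\nu\le\nu'$, then $e$ is strictly convex wherever it is positive, so it has no positive maximum.

(ii) Within the arc, the same inequality and its counterpart for $-e$ show that $|e|$ is locally convex where it is nonzero. At a zero, the local midpoint inequality is trivial. Since $|e|$ is continuous, it is convex.

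(iii) By symmetry, assume that the tent function satisfies $\int\psi\,d\nu>5/w$. For $|f|\le1$,
$$\langle f,\psi\rangle_{\mathcal H}=\frac{2f(t_0)-f(t_0-w)-f(t_0+w)}{w}+\int f\psi\le\frac5w .$$
By the first paragraph, each of $F_\nu$ and $F_{\nu'}$ must therefore take the value $1$ in the arc. So $e$ is nonnegative at one point of the arc and nonpositive at another. □

**Proof of Lemma 2.** Let $f=F_\nu$. We may assume $f(x)<1$. Let $(u_-,u_+)$ be the component of $\{u\in(-8w,w):f(x+u)<1\}$ that contains $0$. The distribution $W''$ is $\nu$ translated by $-x$. By (3),
$$g(u)=f(x+u)+W(u)-u^2/2$$
is concave on $[u_-,u_+]$. Also $u^2/2\le1/32$ there.

At $u_+$, either $f(x+u_+)=1$, or $u_+=w$ and $W(w)\ge T+2$. In both cases $g(u_+)\ge1+T-1/32$. The same bound holds at $u_-$ unless $u_-=-8w$. In that case it holds after subtracting $2$, and $u_-$ has weight at most $1/9$ when $0$ is written as a convex combination of $u_-$ and $u_+$. Thus
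$$f(x)=g(0)\ge1+T-\tfrac1{32}-\tfrac29\ge T+\tfrac23 .$$

For the second claim, consider the sum of the labels in a fixed arc of length at most $8w$. By Rosenthal's inequality, its centered version has $L^{12}$ norm at most $C\sqrt{Anw}$. Divide by $2n\lambda$, integrate over $v\in[-8w,w]$, and apply Minkowski's inequality. □

**Proof of Lemma 3.** Let $w=Bh_a$, where $B$ is a large absolute constant. The given arc contains at least $L/(2w)-1$ disjoint closed arcs of length $2w$. Let $N_l$ count the design points in the middle half of the $l$-th of them. Put $k=naw/2\ge B/2$. Since $EN_l\ge2k$, Chebyshev's inequality gives $P(N_l\ge k)\ge1/2$.

The $l$-th arc fails to be pinning when $|\sum_i\psi(x_i)y_i|\le R:=10n\lambda/w$, and $R^2/k\le200/B^3$. Given a design with $N_l\ge k$, this sum has independent bounded terms and variance at least $3k/16$. By the Berry–Esseen theorem, the conditional probability of failure is at most $C(1+R)/\sqrt k\le1/2$.

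Given the design, different arcs fail independently. So all of them fail with probability at most $E\prod_l\phi(N_l)$, where $\phi=1-\frac121_{[k,\infty)}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, $E\prod_l\phi(N_l)\le\prod_lE\phi(N_l)$ for nonnegative nonincreasing $\phi$. Each factor is at most $3/4$, which proves the first claim.

Suppose that both $(x-u,x)$ and $(x,x+u)$ contain pinning arcs. By Lemma 1, $|\hat f-F_{\nu'}|$ is convex on $(x-u,x+u)$ and has a zero on each side of $x$. It therefore vanishes at $x$. □

**Proof of Lemma 4.** Let $X$ denote the design, and put $d_i=\frac12E[\hat f^{i,+}(x)-\hat f^{i,-}(x)\mid X]$.

(i) By Lemma 1(i), $d_i\ge0$, and $\hat f(x)$ is symmetrically distributed when $\mu\equiv0$. The conditional mean $E[\hat f(x)\mid X]$ is affine in each $\mu(x_i)$, with partial derivative $d_i$. Integrate along the segment from $\mu_0$ to $\mu_1$ and take expectations.

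(ii) Let $Y_I=\sum_{x_i\in I}(y_i-\mu(x_i))$. Since $\operatorname{Cov}(\hat f(x),y_i\mid X)=(1-\mu(x_i)^2)d_i$,
$$E[\hat f(x)Y_I]\le\kappa_\mu(I)\le\tfrac43E[\hat f(x)Y_I].\tag{4}$$
Now use $E[\hat f^I(x)Y_I]=0$, $EY_I^2\le n\rho(I)$, and the Cauchy–Schwarz inequality.

(iii) Let $I_j=\{t:jh\le|t-x|<(j+1)h\}$. Lemma 3 gives $P(\hat f(x)\ne\hat f^{I_j}(x))\le4e^{-cj}$. By (ii), $\kappa_\mu(I_j)\le Ce^{-cj}/\sigma$. Summing over $j\ge0$ gives both bounds.

(iv) Take $w=h$ in Lemma 2, and let $J'=[x+h/4,x+h/2]$. We first find a set of designs, of probability at least $c_A$, on which
$$P(T\ge-1/6\mid X)\ge c_A,\tag{5}$$
and on which the same holds with all labels negated. Put $D=nh=\sigma^{-2}$, and let $D_A>1$ be a large constant depending on $A$.

*Case $D>D_A$.* With probability at least $1/2$, the arc $J$ contains at most $18AD$ points and $J'$ contains at least $D/(8A)$. Fix such a design. Form two random walks by adding the labels outward from $x$, one in each direction, and multiply them by $\sigma$.

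Suppose that both walks stay above $-1/24$ within $J$, and that the right walk stays above $9$ from step $\lceil D/(8A)\rceil$ on. Since $1/(2n\lambda)=\sigma/(2h)$ by (2), we get $W\ge-1/6$ and $W(h)\ge2$. Hence $T\ge-1/6$.

This event is increasing in the labels. To bound its probability from below, we may therefore replace the labels by i.i.d. signs of mean $-A\sigma$ and run each walk for $\lfloor18AD\rfloor$ steps. As $D\to\infty$, the rescaled walks converge weakly to independent Brownian motions with drift $-A$ on $[0,18A]$. The event corresponds to a nonempty open set of paths, which has positive limiting probability. This proves (5) once $D_A$ is large.

*Case $1\le D\le D_A$.* Put $k=\lceil8\sqrt{D_A}\rceil$. We have $n\rho(J)\le9AD_A$ and $n\rho(J')\ge1/(4A)$. So, for large $n$, with probability at least $c_A$ the arc $J$ contains exactly $k$ points, all in $J'$. Given such a design, all $k$ labels are positive with probability at least $4^{-k}$. Then $W\ge0$ and $W(h)\ge kh/(4n\lambda)\ge k\sigma/4\ge2$. This proves (5).

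Both cases apply equally to the negated labels. By Lemma 2, each of $\{\hat f(x)\ge1/2\}$ and $\{\hat f(x)\le-1/2\}$ has probability at least $c_A$. The variance bound follows.

For the bound on $\kappa_\mu(J)$, fix a design in the set just constructed. After negating the labels if necessary, assume $E[\hat f(x)\mid X]\le0$. Let $G=(T+1/3)_+\in[0,1/3]$, which depends only on the labels in $J$. Changing one label from $-1$ to $1$ increases $G$ by at most $\min\{1/3,\,8h/(n\lambda)\}\le8\sigma$, by (2). Thus $4\sigma Y_J-G$ is nondecreasing in every label, and so is $\hat f(x)$.

Harris's inequality states that two bounded nondecreasing functions of independent variables have nonnegative covariance. Also, $\hat f(x)\ge1/3$ on $\{G>0\}$ by Lemma 2. Using (5),
$$4\sigma\operatorname{Cov}(\hat f(x),Y_J\mid X)\ge\operatorname{Cov}(\hat f(x),G\mid X)\ge\tfrac13E[G\mid X]\ge c_A .$$
For all other designs the covariance on the left is nonnegative. Take expectations and apply (4). □

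**Proof of Lemma 5.** Let $U=m^{-1/2}\sum_j(\xi_j-E\xi_j)$. Then $v\le EU^2\le1$ and $EU^4\le7$. Hölder's inequality gives
$$EU_-=\tfrac12E|U|\ge v^{3/2}/(2\sqrt7)\ge2c_v .$$
On the other hand, $EU_-\le c_v+P(U<-c_v)^{1/2}$. So $P(U<-c_v)\ge c_v^2$, and $\sum_j\xi_j<0$ on this event. □

**Proof of Theorem 1.** Let $q(x)=P(\mu(x)\bar f(x)\le0)$, so that $E\,\mathcal E(\bar f)\le\int|\mu|q\,d\rho$. Splitting into dyadic level sets of $|\mu|$, conditions (C1) and (C3) give
$$\int|\mu|\min\{1,(a/|\mu|)^3\}\,d\rho\le Ca^2\qquad(a>0).\tag{6}$$
In the pointwise arguments we assume $\mu(x)>0$. The other sign is symmetric.

*Step 1: strong signal.* Let $\tau=\max\{\sigma,\lambda^{1/3}\}$. Suppose $\mu(x)=z\tau$ with $z\ge z_0$, where $z_0$ is a large constant. Then $\sigma<1$, so $\sigma^3=1/(n^2\lambda)$. Take $w=4\sqrt{\lambda/(b\mu(x))}$.

We have $nw\ge1$ and $w\le Cz^{-3/2}\mu(x)$. For large $z_0$, it follows that $w\le1/32$ and that $\mu\ge\mu(x)/2$ on $[x-8w,x+w]$. Hence $EW\ge0$ and
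$$EW(w)\ge\frac{b\mu(x)}{4\lambda}\cdot\frac{w^2}2=2,$$
so $T\ge-\zeta$. Moreover, $w^3/(n\lambda^2)\le C(\sigma/\mu(x))^{3/2}\le Cz^{-3/2}$. Lemma 2 and Markov's inequality give $P(\hat f(x)<1/2)\le Cz^{-9}$.

If $\bar f(x)\le0$, at least $m/3$ of the local values are below $1/2$. After enlarging $z_0$,
$$q(x)\le2^m(Cz^{-9})^{m/3}\le8^{-m}(z_0/z)^3 .$$
By (6), the set $\{|\mu|\ge z_0\tau\}$ contributes at most $C\tau^2/m$, and its complement contributes at most $C\tau^2$. When $\lambda\ge1/n$ we have $\tau=\lambda^{1/3}$. Since $\mathcal E\le1$, this proves the first bound.

*Step 2: $\lambda\le1/n$.* Now $\tau=\sigma$ and $h\le\min\{\sigma,n^{-1/3}\}$. Suppose $\mu(x)\le z_0\sigma$. Then Lemma 4(iv) applies to every $\theta\mu$, $0\le\theta\le1$, with a common constant $A$. Parts (i), (iii) and (iv) give
$$M_\mu(x)=\int\mu\,d\bar\kappa\ge\mu(x)\bar\kappa(\mathcal X)-C\int|t-x|\,d\bar\kappa(t)\ge\frac{c\mu(x)-Ch}{\sigma}.$$
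If also $\mu(x)\ge C'h$ for a large constant $C'$, Hoeffding's inequality yields $q(x)\le\exp(-cm\mu(x)^2/\sigma^2)$. By (6) and Step 1, the total error is at most $C(h^2+\sigma^2/m)$. Finally, $\sigma^2/m=1/(Nh)$.

*Step 3: $\lambda\le n^{-5}$.* Between neighbouring design points $a<a'$ with labels $y,y'$, define
$$g(x)=\frac{y\sinh(a'-x)+y'\sinh(x-a)}{\sinh(a'-a)}.\tag{7}$$
Then $|g|\le1$ and $-g''+g=\sum_ic_i\delta_{x_i}$. Here $|c_i|\le C/\Delta$, where $\Delta$ is the smallest gap between design points. If $\max_i|c_i|\le1/(2n\lambda)$, then every $f\in\mathcal H$ with $|f|\le1$ satisfies
$$\langle g,f-g\rangle_{\mathcal H}-\int(f-g)\,d\hat\nu=\sum_i\Big(y_ic_i-\frac1{2n\lambda}\Big)\big(y_if(x_i)-1\big)\ge0 ,$$
so $\hat f=g$. A union bound over pairs of points gives
$$P(\hat f\ne g)\le P(\Delta<Cn\lambda)\le Cn^3\lambda\le Cn^{-2}.$$

Let $\Delta_x$ be the length of the gap containing $x$, so that $P(\Delta_x>u)\le2e^{-nbu/2}$. The weights in (7) differ from those of linear interpolation by at most $C\Delta_x^2$. By (C2), $|E[g(x)\mid X]-\mu(x)|\le C\Delta_x^\beta$. Therefore $|M_\mu(x)-\mu(x)|\le Cn^{-\beta}$. When $\mu(x)\ge2Cn^{-\beta}$, Hoeffding's inequality gives $q(x)\le e^{-m\mu(x)^2/8}$. The third bound follows from (6). □

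**Proof of Theorem 2.** Take $b\le1/3$. Then $p\le4$ everywhere and $p\ge3$ on $[0,1/4]$. Also $|\mu(t)|\le3|t|$ everywhere, and $|\mu(t)|\ge|t|/2$ on $[-1/4,1/4]$. In Steps 1–3 all constants are absolute, and $b$ is decreased as needed.

*Step 1: $\Lambda/n\le\lambda\le\lambda_0$.* Here $\lambda_0=128^{-3}$, and $\Lambda\ge1$ is chosen in this step. Let $w=4\lambda^{1/3}\le1/32$ and $x\in[-w/4,0]$. Within the window of Lemma 2, the function $\mu p$ is at least $-27bw$. Hence $EW\ge-Cb$, and
$$EW(w)\ge\frac1{2\lambda}\int_0^{3w/4}\Big(\frac{3w}4-t\Big)\frac{3t}2\,dt-Cb=\frac{27}8-Cb .$$
Lemma 2 gives
$$M_\mu(x)\ge\tfrac23-Cb-E\zeta\ge\tfrac23-Cb-C(n\lambda)^{-1/2}\ge\tfrac12$$
for $b$ small and $\Lambda$ large. Fix this $\Lambda$. Since $\bar f\le1$, we get $P(\bar f(x)>0)\ge1/2$. As $\mu<0$ on $[-w/4,0)$, integration gives $E\,\mathcal E(\bar f)\ge cb\lambda^{2/3}$.

*Step 2: $\lambda\ge\lambda_0$.* The measure $\nu'=\mu_+\rho/(2\lambda)$ has mass at least $3/(128\lambda)$. Let $\nu''\le\nu'$ be its multiple with mass $\min\{1/2,3/(128\lambda)\}$. Since $1/2\le K\le2$, the function $K\nu''$ is feasible. By Lemma 1(i),
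$$F_{\nu'}\ge F_{\nu''}=K\nu''\ge c/\lambda .$$
The measure $E\hat\nu-\nu'$ has total variation at most $b/\lambda$. Also $E\|K\hat\nu-KE\hat\nu\|_{\mathcal H}\le1/(\lambda\sqrt n)$. Lemma 1(i) and the triangle inequality give
$$E\|\bar f-F_{\nu'}\|_\infty\le C(b+n^{-1/2})/\lambda .$$
For $b$ small and $n$ large, $\bar f$ is thus positive everywhere with probability at least $1/2$. So $E\,\mathcal E(\bar f)\ge cb$.

*Step 3: $C_0n^{-2}\le\lambda\le\Lambda/n$.* Here $h\le\Lambda\sigma$, and $h\le1/32$ for large $n$. Fix $x\in[-h/4,0]$. By Lemma 4(i), $M_\mu(x)=\int\mu\,d\bar\kappa$, where $\bar\kappa$ is the average of $\kappa_{\theta\mu}$ over $\theta\in[0,1]$. We show that $\int\mu\,d\kappa\ge0$ for each $\kappa=\kappa_{\theta\mu}$.

Lemma 4(iv) applies with an absolute $A$, because $[x+h/4,x+h/2]\subset[0,1/4]$. Thus $\kappa([-9h,h])\ge c_1/\sigma$. By Lemma 4(ii),
$$\kappa([-9h,\epsilon h])\le3\sqrt{9b+4\epsilon}\,/\sigma\le c_1/(2\sigma)$$
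for a small absolute $\epsilon$ and all $b\le\epsilon$. Therefore
$$\int\mu_+\,d\kappa\ge c_2h/\sigma .\tag{8}$$

The function $\mu_-$ is supported in $[-1/2,0]$. By Lemma 4(ii), the arc $[-h,0]$ contributes at most $9\sqrt b\,h/\sigma$ to $\int\mu_-\,d\kappa$. Cover the rest by the sets $I_L=[-2L,-L)\cap[-1/2,0]$, where $L=2^jh<1/2$ and $j\ge0$. Put $e=\hat f-\hat f^{I_L}$.

Let $Z$ be the smallest multiple of $h$ in $(0,1/4]$ such that $(0,Z)$ contains a pinning arc, and put $Z=1$ if there is none. Lemma 3 with $a=1$ gives $EZ^4\le Ch^4$ and $P(Z=1)\le2e^{-c/h}$.

By Lemma 1, $|e|$ is convex on $(-L,1/2)$, and it has a zero in $(0,Z)$ when $Z<1$. Since $|e|\le2$,
$$|e(x)|\le2(Z+h)/L .$$
This bound is trivial when $Z=1$. Furthermore, $e(x)=0$ if $Z<1$ and $(-L,-h/4)$ also contains a pinning arc. By Lemma 3 with $a=b$, we get $P(e(x)\ne0)\le4e^{-cL/h_b}$. The Cauchy–Schwarz inequality now yields
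$$\big(Ee(x)^2\big)^{1/2}\le C(h/L)e^{-cL/h_b}.$$
Since $\mu_-\le6L$ on $I_L$, Lemma 4(ii) gives
$$\sum_L\int_{I_L}\mu_-\,d\kappa\le Ch\sum_L\sqrt{nbL}\,e^{-cL/h_b}\le Ch\sqrt{nbh_b}=Ch\max\{1,b^{1/3}/\sigma\}.$$
Hence
$$\int\mu_-\,d\kappa\le C(b^{1/3}+\sigma)h/\sigma .\tag{9}$$

By (2), $\sigma\le C_0^{-1/3}$. Choose $b_0$ small and $C_0$ large so that the right side of (8) exceeds that of (9). Then $M_\mu(x)\ge0$. Lemma 5, applied to $-\hat f_j(x)$ with the variance bound of Lemma 4(iv), gives $P(\bar f(x)>0)\ge c$. Integrating over $x\in[-h/4,0]$, we obtain $E\,\mathcal E(\bar f)\ge cbh^2$.

*Step 4: the second decision boundary, for any $\lambda\le\Lambda/n$.* From now on $b$ is fixed, and constants may depend on it. We still have $h\le\Lambda\sigma$ and $h\le Cn^{-1/3}$. Let $x=1/2-u$ with $0<u\le\min\{1/16,h+\sigma\}$. The function $\mu_0(t)=\frac14\sin2\pi(t+u)$ is odd about $x$, and $p$ is constant on $B=(x-1/8,x+1/8)$.

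Draw a sample from $(p,\mu_0)$, and let $\Phi(t,y)=(2x-t,-y)$. Applying $\Phi$ only to the observations in $B$ gives a second sample with the same law. Applying $\Phi$ to the whole second sample gives a third one. Its fit at $x$ is the negative of the second fit, so it has mean $-M_{\mu_0}(x)$. The first and third samples agree on $B$. Lemma 3 therefore gives $|M_{\mu_0}(x)|\le Ce^{-c/h}$.

Next,
$$\mu(t)-\mu_0(t)\le2u-\tfrac18|\sin2\pi t|^\beta .$$
Let $\bar\kappa$ correspond to the segment from $\mu_0$ to $\mu$. Every function on this segment is bounded in absolute value by $C\sigma$ on $J=[x-8h,x+h]$. By Lemma 4, $\bar\kappa(J)\ge c/\sigma$ and $\bar\kappa(\mathcal X)\le C/\sigma$.

By Lemma 4(ii), for a small constant $\epsilon$ the set $\{|t-1/2|\le\epsilon h\}$ carries at most half of $\bar\kappa(J)$. Since $J\subset(1/4,3/4)$ for large $n$, it follows that $\int|\sin2\pi t|^\beta d\bar\kappa\ge ch^\beta/\sigma$. Hence
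$$M_\mu(x)\le Ce^{-c/h}+\frac{Cu-ch^\beta}{\sigma}\le\frac{Cu-c'h^\beta}{\sigma}$$
for large $n$.

Suppose $u\le c_3(h^\beta+\sigma/\sqrt m)$, where $c_3$ is a small constant. Then Lemmas 4(iv) and 5 give $P(\bar f(x)<0)\ge c$. Since $\mu(x)\ge u/2$, integration over $u$ yields
$$E\,\mathcal E(\bar f)\ge c(h^{2\beta}+\sigma^2/m).\tag{10}$$

*Conclusion.* For $\lambda\ge1/n$ we have $h\ge\lambda^{1/3}$, so Steps 1–3 give the first bound. Step 3 and (10) give the second. For $\lambda\le C_0n^{-2}$ we have $h\ge1/n$ and $\sigma\ge C_0^{-1/3}$, so (10) gives the third. □

**Proof of Corollary 1.** In the first two ranges of Theorem 2, the lower bound is at least $c(N^{-2/3}+n^{-2})$. In the third it is $c(m^{-1}+n^{-2\beta})$. This proves the lower bound under $P_*$, and hence over the class.

If $m\le N^{2/3}$, the choice $\lambda=\sqrt m/N\le1/n$ gives $h=N^{-1/3}$, and the second bound of Theorem 1 applies. Otherwise the third bound applies.

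Because $\beta>1$, the resulting expression is $O(N^{-2\beta/(2\beta+1)})$ exactly when both $m\gtrsim N^{2\beta/(2\beta+1)}$ and $n\gtrsim N^{1/(2\beta+1)}$. Proposition 2 below shows that this rate is minimax. □

**Proof of Corollary 2.** By Proposition 1, $E\mathcal A(\bar f)\ge E\,\mathcal E(\hat f)$. Theorem 2, applied to one machine with $n$ observations, bounds this below by $cn^{-2/3}$ for all $\lambda$, and by $c$ when $\lambda\le C_0n^{-2}$. If $E\,\mathcal E(\bar f)=o(N^{-2/3})$, Theorem 2 forces $\lambda\le C_0n^{-2}$ eventually. □

## Appendix B: On the optimal rate for the class

For completeness, we include the standard two-point argument.

**Proposition 2.** *For $\beta\in(1,2]$, sufficiently small $b$ and sufficiently large $N$, every estimator $\tilde f$ based on $N$ observations satisfies*
$$\sup_{P\in\mathcal P(\beta,b)}E_P\,\mathcal E(\tilde f)\ge cN^{-2\beta/(2\beta+1)}.$$

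**Proof of Proposition 2.** Let $a=N^{-1/(2\beta+1)}$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Take $p=1$ and, on $[-1/2,1/2]$,
$$\mu^{\pm}(x)=\tfrac14\sin2\pi x\pm a^\beta\chi(x/a).$$
The perturbation has bounded Hölder norm and its derivative tends uniformly to zero. So both distributions $P_\pm$ lie in $\mathcal P(\beta,b)$.

The Kullback–Leibler divergence between $P_+^N$ and $P_-^N$ is at most $CNa^{2\beta+1}=C$. On $|x|\le a^\beta/4$ we have $\mu^+\ge a^\beta/2$ and $\mu^-\le-a^\beta/2$. Thus the two excess errors of any classifier sum to at least $a^{2\beta}/4$. The claim follows from the inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). □
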